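# Pinning sparse undirected networks with Markovian switching: linear, polynomial and exponential coupling thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the coupling strength needed for almost sure pinning grows with the number $m$ of nodes when the switching rate is fixed. Links are undirected and unweighted, the coupling acts on the full state, and thresholds refer to the worst node dynamics with QUAD constant $\alpha>0$. Two classes of networks are treated. First, for arbitrary finite Markovian switching, we give a criterion under which fragmentation defeats strong coupling. With one controller and independently switching links of mean degree below one, the required strength is exponential in $m$ at every fixed switching rate. Second, for networks redrawn from permutation-invariant laws at each switch, we determine the growth of the threshold under assumptions on the components. For an Erdős–Rényi graph with mean degree $d$, giant fraction $\theta$ and one pinned node, redrawn at rate $\nu$, the threshold is $m^{1+o(1)}$ if $\alpha<\nu d\theta^2$. If $\alpha>\nu d\theta^2$, it is $m^{1+\beta+o(1)}$ with an explicit $\beta>0$ when $d>d_*\approx1.5366$, and $e^{\Theta(m)}$ when $d<d_*$. The results are applied to spatial pinning of mobile agents.

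## 1. Introduction

Pinning control steers a network to a prescribed trajectory by feedback at a few nodes [1]. For static networks the basic fact is due to Chen, Liu and Lu [2]: if the network is connected, one controller suffices once the coupling is strong enough. On an undirected unweighted graph, a strength polynomial in the number of nodes is enough.

Networks of mobile agents, or with intermittent links, are often disconnected almost all the time. The usual tool for them is averaging [3, 4]. Frasca et al. [5] used it for spatial pinning, in which an agent is controlled while it is inside a given region. Han, Lu, Li and Chen [6] treated Markovian switching of both the couplings and the controller-node set. They proved stability for slow switching among stabilized subsystems, and for fast switching when the average system is stabilized.

Their fast-switching condition depends on the size of the network and on the coupling strength. With boundedly many controllers the strength must grow at least linearly with the size, so a fixed switching rate is never fast compared with the coupling. The slow-switching result does not apply either, because typical subsystems have uncontrolled components. It is thus left open whether strong coupling can pin a large sparse network that switches at a given rate, and how strong it must be.

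Outside the fast regime, analytical results exist for stochastically coupled maps [7] and for time-varying commuting Laplacians [8, 9]. Faggian et al. [10] studied Kuramoto oscillators on rewired Erdős–Rényi graphs by simulation and time-scale arguments, and left an analytical estimate above the percolation threshold open. To our knowledge, no earlier work determines the growth of the pinning threshold in these sparse switching networks.

Our results are simplest for the Erdős–Rényi graph $G(m,d/m)$, redrawn at rate $\nu$, with node 1 pinned. We use full-state coupling and the worst node dynamics with QUAD constant $\alpha$. Let $\theta$ be the largest root of $1-\theta=e^{-d\theta}$. For $d>1$ put $\chi=(1-\theta)/(1-d(1-\theta))$, and let $d_*\approx1.5366$ be the root above one of $(1+d)\ln(1+d)=d^2$. The required coupling strength is

$$
\begin{cases}
m^{1+o(1)}, & \alpha<\nu d\theta^2,\\
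m^{1+\ln\theta/\ln\chi+o(1)}, & \alpha>\nu d\theta^2,\ d>d_*,\\
e^{\Theta(m)}, & \alpha>\nu d\theta^2,\ d<d_*.
\end{cases}\tag{1}
$$

Averaging predicts order $m$ for every $d>0$. By (1), that exponent is correct above the switching rate $\alpha/(d\theta^2)$ and wrong below it. Moreover, the boundary between polynomial and exponential cost is $d_*$, which is neither the percolation threshold nor the connectivity threshold.

The reason is that, under strong coupling, errors spread like an epidemic. An uncontrolled component shares any error among its members, and a controlled component is cured. Beyond a certain level, extra strength helps only on the rare occasions when this epidemic dies out.

Several ideas are borrowed. Fractional moments and the link between strong disorder and percolation are familiar from directed polymers and sparse matrix products [11, 12]. Power-law extinction times in fluctuating environments are known in physics [13]. The main work here is to control the size of the surviving errors uniformly in the coupling strength, including across extinctions.

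Section 2 gives the model and elementary estimates. Section 3 proves an obstruction for general Markovian switching. Section 4 determines the thresholds of redrawn networks and applies them to spatial pinning. Section 5 evaluates the formulas in examples, and Section 6 concludes.

## 2. Preliminaries

Let $V=\{1,\dots,m\}$. For a nonnegative vector $z$, write $z(A)=\sum_{i\in A}z_i$ and call $|z|=z(V)$ its mass. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the 2-norm. The positive constants $c,C$ may change from line to line, but never depend on $m$ or on the coupling strength $\kappa$.

A *snapshot* is a simple undirected graph on $V$ together with a controller-node set $\mathcal C\subset V$. Its coupling matrix $L=[l_{ij}]$ has $l_{ij}=1$ on links, other off-diagonal entries zero, and zero row sums. A component is *pinned* if it meets $\mathcal C$. Let the snapshot be a function of an irreducible finite Markov chain $\xi_t$. We consider the system of [6] with identity inner coupling:

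$$
\dot x^i=f(x^i,t)+\kappa\sum_{j}l_{ij}(\xi_t)x^j+\kappa\epsilon\,\mathbf 1_{\{i\in\mathcal C(\xi_t)\}}(s-x^i),\qquad i\in V. \tag{2}
$$

Here $\dot s=f(s,t)$, and $\epsilon>0$ is fixed.

**Definition 1.** A continuous $f$ belongs to QUAD$(\alpha)$ if $(x-x')^\top[f(x,t)-f(x',t)]\le\alpha\|x-x'\|^2$ for all $x,x',t$.

Put $H=-L+\epsilon\,\mathrm{diag}(\mathbf 1_{\mathcal C})$, and let $\Phi(t)\ge0$ be the fundamental matrix of $\dot y=-\kappa H(\xi_t)y$. By the subadditive ergodic theorem, the *pinning rate*

$$
\gamma_m(\kappa)=-\lim_{t\to\infty}t^{-1}\ln\|\Phi(t)\|=-\lim_{t\to\infty}t^{-1}\ln|\Phi(t)\mathbf 1|
$$

exists almost surely and in mean, and is deterministic.

**Lemma 1.** If $\gamma_m(\kappa)>\alpha$, then for every $f\in\mathrm{QUAD}(\alpha)$ all errors $x^i-s$ tend to zero exponentially, almost surely. If $\gamma_m(\kappa)<\alpha$, then for $f(x,t)=\alpha x$ there are initial errors that diverge almost surely.

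*Proof.* The vector $u_i=\|x^i-s\|$ satisfies $D^+u\le(\alpha I-\kappa H)u$. Comparison for Metzler systems gives $u(t)\le e^{\alpha t}\Phi(t)u(0)$. Equality holds for $f=\alpha x$ with equal initial errors. $\square$

**Definition 2.** For fixed $\alpha>0$, the *coupling thresholds* are

$$
\kappa_m^-=\inf\{\kappa:\gamma_m(\kappa)\ge\alpha\},\qquad \kappa_m^+=\sup\{\kappa:\gamma_m(\kappa)\le\alpha\}.
$$

Thus $\kappa_m^-\le\kappa_m^+$. Pinning of the class QUAD$(\alpha)$ fails below $\kappa_m^-$ and succeeds above $\kappa_m^+$. No monotonicity in $\kappa$ is assumed.

For a component $K$, let $\lambda(K)$ be the smallest eigenvalue of $H$ on $K$. Let $R(K)$ be the largest effective resistance between two of its nodes, which is at most its diameter. For a time interval, let $\Psi$ be the propagator of $\dot y=-\kappa Hy$, and let $\Psi^0$ be the doubly stochastic propagator of $\dot y=\kappa Ly$.

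**Lemma 2.**

(a) On an interval of length $t$, we have $e^{-\kappa\epsilon t}\Psi^0\le\Psi\le\Psi^0$. If $z\in[0,1]^m$, $S_0=(\Psi^0z)(B)>0$ and $X=\int|\mathcal C|\,dt$, then $(\Psi z)(B)\ge S_0e^{-\kappa\epsilon X/S_0}$.

(b) If $K$ is pinned, then $\lambda(K)\ge[\,|K|(1/\epsilon+R(K))\,]^{-1}$.

(c) If $i,j\in K$ and $|K|\le k$, then
$$
\frac{e^{-k}}{k!}\min(1,t)^k\le(e^{tL})_{ij}\le\frac1{|K|}+\frac{R(K)}t .
$$

*Proof.* (a) By the Feynman–Kac formula, $\Psi$ weights each path of the walk with generator $\kappa L$ by $e^{-\kappa\epsilon t'}$, where $t'$ is its time in $\mathcal C$. This gives the first claim. Paths started with weights $z$ and ending in $B$ have total weight $S_0$, and they put weight at most one on each node at each time. Their mean value of $t'$ is therefore at most $X/S_0$. Apply Jensen's inequality.

(b) For a controller $o\in K$ and any vector $v$ on $K$, we have $|v_i|\le|v_o|+(-R(K)v^\top Lv)^{1/2}$. Hence $v_i^2\le(1/\epsilon+R(K))v^\top Hv$. Sum over $i$.

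(c) For $t\le1$, expand $e^{-kt}e^{t(L+kI)}$ on $K$ and keep one shortest path. For $t>1$, multiply $e^L$ by the stochastic matrix $e^{(t-1)L}$.

For the upper bound, positive definiteness reduces the claim to $i=j$. Let $G$ be the pseudoinverse of $-L$ on $K$. Since $e^{-\lambda t}\le1/(\lambda t)$, we have $(e^{tL})_{ii}\le1/|K|+G_{ii}/t$. Averaging the resistance $G_{ii}+G_{jj}-2G_{ij}$ over $j$ gives $G_{ii}\le R(K)$. $\square$

The Lyapunov function $\|y\|^2$ and Lemma 2(a), with $z=\mathbf 1$ and $B=V$, give

$$
\kappa\,\mathbb E\lambda_{\min}(H)\le\gamma_m(\kappa)\le\kappa\epsilon\,\mathbb E|\mathcal C|/m, \tag{3}
$$

where the expectations are stationary. With Lemma 2(b), it follows that

$$
\mathbb P(\text{all components are pinned})\ge e^{-Cm}\ \Longrightarrow\ \kappa_m^+\le e^{O(m)}. \tag{4}
$$

Our other upper bounds on $\gamma_m$ use the following device. Let

$$
\mathcal Z_N=\{z\in[0,1]^m:|z|=N\}.
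$$

An interval has *cost at most* $D\ge0$ at $z\in\mathcal Z_N$ if $\Psi z\ge e^{-D}z'$ for some $z'\in\mathcal Z_N$. By Lemma 2(a), the cost is always at most $\kappa\epsilon$ times the length. We call this the *crude bound*.

Cut time into blocks, and start each block from the vector $z'$ produced by the previous one. At the end $t_J$ of the $J$th block,

$$
|\Phi(t_J)\mathbf 1|\ge Ne^{-(D_1+\dots+D_J)}. \tag{5}
$$

Our blocks end at stopping times, and their lengths have bounded conditional second moments. So if every conditional mean cost is at most $\bar D$, the martingale strong law gives $\gamma_m\le\bar D\limsup J/t_J$.

We also use standard facts on $G(m,d/m)$ [14]. The fraction of nodes in components of size $k$ tends to $p(k)=e^{-dk}(dk)^{k-1}/k!$, and $\sum_kp(k)=1-\theta$. Changing one link changes the number of such components by at most two. Hence fixed deviations of this fraction have probability at most $e^{-cm}$, by the Bernstein form of the bounded differences inequality [15]. By Cayley's formula, the graph is connected with probability at least $e^{-Cm}$.

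## 3. Pinning fragmented networks

In this section the chain $\xi_t$ is arbitrary, so links and positions may have memory.

Divide a time interval into $n$ windows. A *cluster* of a window is a component of the union of all graphs seen in that window. Call $A\subset V$ *balanced* if $m/3\le|A|\le2m/3$. Given $t_1>0$ and positive numbers $g,h,k$ with $22n^2kg\le h\le m/2$, the interval is *good for* $A$ if:

- **(B1)** In each window, at most $g$ nodes lie in clusters that contain a controller at some time of that window, and at most $h/(2n)$ nodes lie in clusters of size greater than $k$.
- **(B2)** There are at least $h$ disjoint pairs in $A\times A^c$, each linked for a time at least $t_1$ within one window.

**Lemma 3.** Let $\kappa t_1\ge1$. For every $z\in\mathcal Z_{m/2}$ there is a balanced set $A$, depending only on $z$, such that every interval good for $A$ has cost at most $22n^2kg/h$ at $z$.

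*Proof.* Let $u(t)$ solve $\dot u=\kappa Lu$ from $z$, and put $F_K=\sum_{i\in K}u_i(1-u_i)$. If $K$ is a cluster of the current window, then

$$
\dot F_K=2\kappa\sum_{\text{links }ij\text{ in }K}(u_i-u_j)^2\ge0 .
$$

Let $F$ be the final value of $F_V$. We first show that $F\ge h/(11nk)$.

If $\{i:z_i>1/2\}$ is not balanced, then $F_V\ge m/12\ge h/6$ from the start, and any balanced $A$ will do. Otherwise let $A$ be this set.

Call a cluster *active* if $F_K\ge3/16$ at the end of its window, and consider a pair $(i,j)$ from (B2). If $u_i$ or $u_j$ ever lies in $[1/4,3/4]$, that node belongs to an active cluster. If not, continuity gives $u_i-u_j>1/2$ throughout, so their link raises $F_K$ by at least $\kappa t_1/2$. Thus each pair meets an active cluster.

Each window has at most $16F/3$ active clusters. By (B1), $h\le h/2+16nkF/3$, which proves the claim.

Now let $y=\Psi z$, and let $u=\Psi^0z\ge y$. Mass is conserved in clusters without controllers, and all entries are at most one. Hence $|u|-|y|\le ng$. For $0\le a\le1$ we have $\min(1,(1+a)u_i)\ge u_i+au_i(1-u_i)$, so

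$$
\sum_i\min(1,(1+a)y_i)\ge m/2+aF-2ng .
$$

For $a=22n^2kg/h$ the right side is at least $m/2$. Therefore $e^ay$ dominates an element of $\mathcal Z_{m/2}$. $\square$

**Theorem 1.** Take $n$ windows of length $t_0$, and parameters as above. For stationary $\xi_0$, put

$$
\delta=\mathbb E\max_{A\text{ balanced}}\mathbb P\big([0,nt_0]\text{ is not good for }A\mid\xi_0\big).
$$

Then, for all $\kappa\ge1/t_1$,

$$
\gamma_m(\kappa)\le\frac{22nkg}{ht_0}+\kappa\epsilon\delta .
$$

*Proof.* Use blocks of length $nt_0$. The set $A$ of Lemma 3 depends only on the past. By that lemma and the crude bound, the mean cost of a block is at most $22n^2kg/h+\kappa\epsilon nt_0\delta$. Take logarithms and expectations in (5). $\square$

We apply this to two networks with memory.

**Corollary 1.** Fix $\alpha,\nu>0$, and let $m$ be large.

(i) Let $0<d<1$. Suppose each pair of nodes independently becomes linked at rate $\nu d/m$ and unlinked at rate $\nu(1-d/m)$, and $\mathcal C=\{1\}$. Then $\kappa_m^\pm=e^{\Theta(m)}$.

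(ii) Fix $\rho>0$. Suppose $m=\lfloor\rho\ell^2\rfloor$ agents perform independent simple random walks of rate $\nu$ on the torus $\mathbb Z_\ell^2$. Agents on the same site are linked, and agents on a fixed finite set of sites are controlled. Then $\kappa_m^-\ge\exp(cm^{1/25})$.

*Proof.* In both cases (3) handles bounded $\kappa$.

(i) Take $n=1$, $d(1+\nu t_0)<1$ and $t_1=t_0/2$. From any initial state, pairs are linked throughout $[t_0/2,t_0]$ independently, each with probability at least $c/m$. Match $\lfloor m/6\rfloor$ nodes of $A$ greedily to $A^c$ along such links. Each attempt succeeds with conditional probability bounded below. So (B2) holds with $h=bm$, for some $b>0$, except with probability $e^{-cm}$.

The union graph is dominated by a subcritical Erdős–Rényi graph. Hence (B1) holds with a fixed $k$ and with $g=\eta m$, for any $\eta>0$, except with probability $e^{-c(\eta)m}$. Take $\eta$ small, and apply Theorem 1 and (4).

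(ii) Put $r=m^{1/25}$. Outside an event of probability $e^{-cm}$, the stationary agents can be included in a Poisson system of density $2\rho$. Join two sites if one agent visits both in a given window, and let $J$ be the number of jumps of one agent in a window.

The resulting site clusters are dominated by a branching process whose offspring law is compound Poisson, has exponential moments, and has mean at most $2\rho\,\mathbb E J(J+1)$. Choose $t_0$ to make this mean less than one. Take $t_1=t_0$ and $n=\lceil r^2\rceil$. Except with probability $e^{-cr}$, every site cluster has at most $r$ sites, and every site holds at most $r$ agents at the start of each window. Thus (B1) holds with $k=r^2$ and $g=Cr^2$.

Cut the torus into a grid of tiles with sides between $r$ and $2r$. Except with probability $e^{-cr}$, each tile initially holds between $1$ and $Cr^2$ agents. For balanced $A$, call a row or column of tiles *mixed* if it contains agents of both $A$ and $A^c$.

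If some row is not mixed, then every column containing an agent of the other kind is mixed, and there are at least $c\ell/r$ such columns. So there are always at least $c\ell/r$ mixed rows or at least $c\ell/r$ mixed columns. Each contains a pair from $A\times A^c$ in equal or adjacent tiles.

By the local limit theorem, each of these disjoint pairs independently shares a site throughout the last window with probability at least $c/r^2$. Thus (B2) holds with $h=c\ell/r^3$, except with probability $e^{-ch}$. Now $n^2kg/h\le Cr^{11}/\ell\to0$ and $\delta\le e^{-cr}$. Apply Theorem 1. $\square$

**Remark 1.** This is consistent with the fast-switching theorem of [6], in which $m$ is fixed first. It shows that, in these networks, no switching rate independent of $m$ permits pinning with polynomial strength.

## 4. Pinning redrawn networks

Time is now divided into *epochs* with independent exponential lengths $\tau_j$ of mean $1/\nu$. Epoch $j$ has a mode $\sigma_j$. The modes form an irreducible finite Markov chain, independent of the lengths, with transition matrix $P$ and invariant distribution $\pi$. Neither $P$ nor $\nu$ depends on $m$.

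At the start of each epoch, a fresh snapshot is drawn from a law attached to the mode. Write $M_j=e^{-\kappa\tau_jH_j}$. We assume the following.

- **(A1)** Either all snapshot laws are invariant under permutations of $V$, or all graph laws are so invariant and $\mathcal C=\{1\}$.
- **(A2)** In mode $\sigma$, the fraction of nodes in unpinned components of size $k$ tends to a number $p_\sigma(k)$. For each $k$ and $\eta>0$, deviations larger than $\eta$ have probability at most $e^{-c(k,\eta)m}$ for large $m$.

Define

$$
\theta_\sigma=1-\sum_kp_\sigma(k),\qquad \chi_\sigma=\sum_kk\,p_\sigma(k)\in[0,\infty].
$$

The number $\chi_\sigma$ is the reproduction number of the error epidemic. By rescaling time, we take $\nu=1$ in all proofs.

Put $V'=V\setminus\{1\}$. The *shape* of a snapshot is its class under permutations of $V'$. By (A1), given the shape, the labels in $V'$ are assigned uniformly at random.

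**Lemma 4.** Consider one snapshot in mode $\sigma$, with $m$ large.

(a) Let $W\subset V'$ be specified by positions in the shape. Let $z\in[0,1]^m$ and $\mu=|W|(|z|-1)/m>0$. Given the shape, $z(W)\ge(1-\eta)\mu$ except with probability $e^{-\eta^2\mu/2}$.

(b) For $0<\chi'<\chi_\sigma$ there are $k_0,\delta,c>0$ with the following property. For $A\subset V'$, let $A^+$ be the union of the unpinned components that meet $A$, lie in $V'$ and have at most $k_0$ nodes. If $|A|\le\delta m$, then $|A^+|\ge\chi'|A|$ except with probability $2e^{-c|A|}$.

*Proof.* Part (a) is Chernoff's bound, which holds for sampling without replacement [16].

For (b), choose $k_0$ and $\eta>0$ with $\sum_{k\le k_0}kp_\sigma(k)>\chi'+3\eta$. Except with probability $e^{-cm}$, the squared sizes of the unpinned components with at most $k_0$ nodes sum to at least $(\chi'+2\eta)m$.

Given such a shape, place the nodes of $A$ one at a time. Each placement adds between $0$ and $k_0$ nodes to $A^+$. At most $|A|$ components are excluded, namely those already hit and that of node 1. So the conditional mean increment is at least $\chi'+2\eta-k_0^2\delta$. Take $\delta=\min(1,\eta/k_0^2)$ and apply Azuma's inequality. $\square$

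We choose $k_0,\delta,c$ common to all modes. For $\kappa\ge1$, Lemma 2(c) gives

$$
M_j\mathbf 1_A\ge e^{-w_j}\mathbf 1_{A^+},\qquad w_j=k_0+\ln k_0!+k_0\ln^+(1/\tau_j), \tag{6}
$$

and $w_j$ has all moments.

**Theorem 2.** Assume (A1) and (A2), and let $m$ be large.

(i) Suppose the first alternative of (A1) holds, the component size of a given node is uniformly integrable in $m$, and $\sum_\sigma\pi_\sigma\ln\chi_\sigma<0$. Then $\gamma_m(\kappa)\ge c\kappa$ for $\kappa\ge C\nu$. In particular, $\kappa_m^+$ is bounded in $m$.

(ii) If $\chi_\sigma>1$ for all $\sigma$, there is $C_*$ independent of $\nu$ such that $\gamma_m(\kappa)\le C_*\nu+\kappa e^{-cm}$ for all $\kappa$.

(iii) If $\chi_\sigma>1$ and $\theta_\sigma=0$ for all $\sigma$, then for each $\zeta>0$ we have $\gamma_m(\kappa)\le\zeta+\kappa e^{-c(\zeta)m}$ for all $\kappa$.

*Proof.* (i) Let $p=b/\kappa\le1$, and let $K(i)$ be the component of $i$. For $y\ge0$ and one epoch,

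$$
\sum_l(My)_l^p\le\sum_iy_i^p\sum_lM_{li}^p\le\sum_iy_i^p\,|K(i)|e^{-b\tau\lambda(K(i))}.
$$

In mode $\sigma$, the coefficient of $y_i^p$ has mean $\psi_\sigma=\mathbb E[\,|K(1)|/(1+b\lambda(K(1)))\,]$. By uniform integrability, (A2) and Lemma 2(b), $\limsup_m\psi_\sigma$ tends to $\chi_\sigma$ as $b\to\infty$.

Fix $b$ such that $\sum\pi_\sigma\ln\psi_\sigma\le-c$ for large $m$. Given the modes, $|M_n\cdots M_1\mathbf 1|^p$ has mean at most $m\prod_j\psi_{\sigma_j}$. Jensen's inequality gives $p\gamma_m\ge c$.

(ii) Choose $1<\chi'<\min\chi_\sigma$ and $\eta>0$ with $\chi'(1-2\eta)\ge1+\eta$. Take $N=\delta m$, with $\delta$ from Lemma 4(b), and use single epochs as blocks.

Any $z\in\mathcal Z_N$ has at least $(1-\eta)N$ entries of size at least $\eta\delta$. Among them choose $A\subset V'$ with $(1-2\eta)N\le|A|\le N$. Except with probability $e^{-cm}$, we have $|A^+|\ge(1+\eta)N$, and by (6) the cost is at most $w_j+\ln(1/(\eta\delta))$. Otherwise use the crude bound. For $\kappa<1$ use (3).

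(iii) In each mode some $k\ge2$ has $p_\sigma(k)>0$. Hence, except with probability $e^{-cm}$, the shape contains a linear number of disjoint links in $V'$. Reveal the labels of at most $m/20$ of them in turn. For balanced $A$, each joins $A$ to $A^c$ with conditional probability at least $1/20$.

Treat an epoch as one window, with $t_1=\tau$. Except with probability $e^{-cm}$, (B2) holds with $h=bm$ for some $b>0$. Since $\theta_\sigma=0$, (B1) holds with a fixed $k$ and $g=\eta m$, for any $\eta>0$, except with probability $e^{-c(\eta)m}$.

Apply Lemma 3 when these hold and $\kappa\tau\ge1$, and the crude bound otherwise. The mean cost is at most $22k\eta/b+\epsilon/\kappa+\kappa e^{-cm}$. This proves the claim for $\kappa\ge2\epsilon/\zeta$. For smaller $\kappa$ use (3), since $\theta_\sigma=0$ implies $\mathbb E|\mathcal C|=o(m)$. $\square$

We turn to networks with a giant component and few controllers. Let $K$ denote the largest component.

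- **(A3)** In each mode, $0<\theta_\sigma<1$ and $\chi_\sigma<\infty$. In probability,
$$
\frac{|K|}m\to\theta_\sigma,\qquad\frac1m\sum_{K'\ne K}|K'|^2\to\chi_\sigma,\qquad\frac{\ln^+R(K)}{\ln m}\to0 .
$$
Moreover, $\mathbb P(K\text{ is pinned})\to q_\sigma\in(0,1)$, and every moment of $|\mathcal C|$ is bounded in $m$.

Let $\varrho(b)$ be the spectral radius of the matrix $[P_{\sigma\sigma'}q_{\sigma'}\chi_{\sigma'}^{-b}]$. Define

$$
\gamma_*=\nu\sum_\sigma\pi_\sigma q_\sigma\ln\frac1{1-\theta_\sigma},\qquad\beta=\sup\{b\ge0:\varrho(b)<1\}.
$$

The function $\ln\varrho$ is convex [17], and $\varrho(0)<1$. Hence $\varrho<1$ on $[0,\beta)$ and $\varrho>1$ on $(\beta,\infty)$. The number $\beta$ is finite exactly when some cycle of $P$ has $\prod\chi_\sigma<1$. For one mode with $\chi<1$, it equals $\ln q/\ln\chi$.

**Theorem 3.** Assume (A1)–(A3), and fix $\zeta,b>0$. For all large $m$:

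(i) $\gamma_m(\kappa)\ge\gamma_*-\zeta$ for all $\kappa\ge m^{1+\zeta}$.

(ii) If $b>\beta$, then $\gamma_m(\kappa)\ge\kappa m^{-1-b}$ for all $\kappa\ge m^{1+b}$.

(iii) If $b<\beta$, then $\gamma_m(\kappa)\le\gamma_*+\zeta+\kappa m^{-1-b}$ for all $\kappa$.

(iv) If every cycle of $P$ has $\prod\chi_\sigma>1$, then $\gamma_m(\kappa)\le\gamma_*+\zeta+\kappa e^{-cm}$ for all $\kappa$.

*Proof.* Let $\eta\in(0,1/10)$ be small. Call an epoch in mode $\sigma$ *regular* if

$$
|K|\ge(1-\eta)\theta_\sigma m+1,\quad\sum_{K'\ne K}|K'|^2\le(\chi_\sigma+\eta)(m-1),\quad R(K)\le m^\eta,\quad\tau\ge m^{-\eta}.
$$

A regular epoch is *absorbing* if $K$ is pinned, and *free* otherwise. These events have probabilities tending to $q_\sigma$ and $1-q_\sigma$.

In an absorbing epoch write $M_j=M_j'+M_j''$, where $M_j''$ is the block on $K$. By Lemma 2(b),

$$
\|M_j''\|\le\exp(-\kappa m^{-1-3\eta}). \tag{7}
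$$

**Step 1: proof of (i).** Let $\kappa\ge m^{1+4\eta}$. Given that an epoch is absorbing, each node lies outside $K$ with probability at most $1-\theta_\sigma+\eta$. This follows from (A1); when $\mathcal C=\{1\}$, node 1 lies in $K$. By (7), the conditional mean of $M_j$ has row sums at most $1-\theta_\sigma+2\eta$. In other epochs the row sums are at most one.

Given the modes and the set of absorbing epochs, the matrices are independent. So $|M_n\cdots M_1\mathbf 1|$ has conditional mean at most

$$
m\prod_{j\le n,\ j\text{ absorbing}}(1-\theta_{\sigma_j}+2\eta).
$$

Jensen's inequality proves (i) when $\eta$ is small.

**Step 2: proof of (ii).** Put $q'_\sigma=q_\sigma-\eta$ and $\chi'_\sigma=\chi_\sigma+\eta$. For small $\eta$, the matrix $[P_{\sigma\sigma'}q'_{\sigma'}(\chi'_{\sigma'})^{-b_1}]$ has spectral radius one at some $b_1\in(0,b-4\eta)$. By convexity, the logarithm of this radius has positive derivative there.

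Let $v$ be the right Perron vector, and define the transition matrix

$$
\widetilde P_{\sigma\sigma'}=P_{\sigma\sigma'}q'_{\sigma'}(\chi'_{\sigma'})^{-b_1}v_{\sigma'}/v_\sigma .
$$

Under $\widetilde P$, the stationary mean of $-\ln\chi'_\sigma$ equals that positive derivative. Let $T$ be the first index with $\prod_{j\le T}\chi'_{\sigma_j}\le1/(2m)$. For $\ell=\lceil C\ln m\rceil$ with $C$ large, the law of large numbers gives $\widetilde{\mathbb P}(T\le\ell)\ge1/2$. Therefore

$$
\mathbb E\Big[\prod_{j\le T}q'_{\sigma_j};\,T\le\ell\Big]
=\widetilde{\mathbb E}\Big[\frac{v_{\sigma_0}}{v_{\sigma_T}}\prod_{j\le T}(\chi'_{\sigma_j})^{b_1};\,T\le\ell\Big]\ge cm^{-b_1}.
$$

So with probability at least $cm^{-b_1}$, we have $T\le\ell$ and the first $T$ epochs are absorbing. Condition on this event and on the modes.

Let $J_j$ be the zero-one matrix indicating that two nodes, possibly equal, lie in a common component other than $K$ in epoch $j$. Its conditional mean has row sums at most $\chi'_{\sigma_j}$. The integer $|J_T\cdots J_1\mathbf 1|$ thus has mean at most $1/2$, and vanishes with probability at least $1/2$.

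In that case $M'_T\cdots M'_1=0$. All factors are contractions, so telescoping and (7) give $\|M_\ell\cdots M_1\|\le\ell\exp(-\kappa m^{-1-3\eta})$. By subadditivity, with stationary modes,

$$
\gamma_m\ge-\frac1\ell\,\mathbb E\ln\|M_\ell\cdots M_1\|\ge\frac{cm^{-b_1}}\ell\big(\kappa m^{-1-3\eta}-\ln\ell\big).
$$

This proves (ii).

**Step 3: blocks for the upper bounds.** If $\kappa\le m^{1-\eta}$, then $\gamma_m=o(1)$ by (3). Assume $\kappa\ge m^{1-\eta}$. With $\theta_0=\min\theta_\sigma$, define $N$ by

$$
\frac1N=\frac2{\theta_0m}+\frac{m^{2\eta}}\kappa .
$$

Then $m^{1-3\eta}/2\le N\le m$, and $N\ge\theta_0m/3$ if $\kappa\ge m^2$.

Fix a large integer $n$. A block consists of epochs $1,\dots,T$, where $T$ now denotes the first free epoch after the $n$th. The variable $T-n$ has a geometric tail, uniformly in $m$ and $n$. Constants $c,C$ may depend on $\eta$ and $n$. All estimates are uniform in $\kappa$, in the past, and in the starting vector $z\in\mathcal Z_N$.

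Put $y_j=M_j\cdots M_1z$ and $S=y_{T-1}(K_T)$, where $K_j$ is the largest component in epoch $j$. The restriction of $y_T$ to $K_T$ has mass $S$. By Lemma 2(c), its entries are at most $S/N$. So the block has cost at most

$$
D=\min\Big\{\ln^+\frac NS,\ \kappa\epsilon\sum_{j\le T}\tau_j\Big\}.
$$

We bound $S$ below in three ways, each weaker than the last but valid with higher probability.

**Step 4: the typical block.** Put $r_j=1$ if epoch $j$ is free, and $r_j=1-\theta_{\sigma_j}$ otherwise. Let $W_j$ be the set of nodes of $V'$ in unpinned components. By (A2) and the definition of a free epoch, $|W_j|\ge(1-\eta)r_jm$ except with probability $e^{-cm}$. Also $|y_j|\ge y_{j-1}(W_j)$.

Suppose $|y_{j-1}|\ge\sqrt m$. By Lemma 4(a), except with conditional probability $Ce^{-c\sqrt m}$,

$$
|y_j|\ge(1-\eta)^3r_j|y_{j-1}|,\qquad\text{and}\qquad y_{j-1}(K_j)\ge\tfrac12\theta_0|y_{j-1}|\ \text{ if $j$ is free}.
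$$

These inequalities keep the mass above $\sqrt m$ for $n+\sqrt{\ln m}$ epochs. Let $\Omega_1$ be the event that they hold for all $j\le T$ and that $T\le n+\sqrt{\ln m}$. Then $\mathbb P(\Omega_1^c)\le Ce^{-c\sqrt{\ln m}}$. On $\Omega_1$,

$$
D\le\ln\frac2{\theta_0}+\sum_{j<T}\ln\frac1{(1-\eta)^3r_j}.
$$

The expected number of visits to $\sigma$ in $n$ epochs is $n\pi_\sigma+O(1)$. Hence, for large $m$,

$$
\mathbb E[D;\Omega_1]\le n(\gamma_*+4\eta)+C_0, \tag{8}
$$

where $C_0$ does not depend on $n$.

**Step 5: survival of the epidemic.** Now put $\chi'_\sigma=\chi_\sigma-\eta>0$ and $q'_\sigma=q_\sigma+\eta<1$. Take $k_0,\delta$ from Lemma 4(b), and set $a_0=\lfloor\min(N-2,\delta m)\rfloor$.

Choose $A_0\subset V'$ of size $a_0$ on which $z_i\ge1/m$. Let $A_j$ be a subset of $A_{j-1}^+$ of size $\min(a_0,|A_{j-1}^+|)$, formed in epoch $j$. By (6),

$$
y_j\ge m^{-1}e^{-(w_1+\dots+w_j)}\mathbf 1_{A_j}.
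$$

On $\Omega_2=\{A_{T-1}\cap K_T\ne\emptyset\}$, we therefore have $D\le2\ln m+\sum_{j<T}w_j$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[D;\Omega_2\setminus\Omega_1]\le C(\ln m)\,\mathbb P(\Omega_1^c)^{1/2}=o(1). \tag{9}
$$

To estimate $\mathbb P(\Omega_2^c)$, put

$$
Y=\min_{0\le i\le j<T}\ \prod_{i<l\le j}\chi'_{\sigma_l}\le1 .
$$

Fix a level $a>0$. Say that epoch $j$ *fails* if $|A_{j-1}|\ge a$ and one of the following occurs:

- $|A_{j-1}^+|<\chi'_{\sigma_j}|A_{j-1}|$;
- the epoch is free and $K_j$ misses $A_{j-1}$.

Given the past, a failure has probability at most $Ce^{-ca}$, by Lemma 4. If no epoch up to $T$ fails and $a_0Y\ge a$, induction gives

$$
|A_j|\ge a_0\min_{i\le j}\prod_{i<l\le j}\chi'_{\sigma_l}\ge a\qquad(j<T),
$$

and $\Omega_2$ occurs. Since $\mathbb ET\le C$,

$$
\mathbb P(\Omega_2^c)\le\mathbb P(Y<a/a_0)+Ce^{-ca}. \tag{10}
$$

**Step 6: the cost of extinction.** Let $u\in\mathcal Z_N$ be the result of evolving $z$ without controllers through epoch $T-1$. Put $\Omega_3=\{u(K_T)\ge\theta_0N/2\}$. Applying Lemma 4(a) at each epoch up to $T$ gives $\mathbb P(\Omega_3^c)\le Ce^{-cN}$. On $\Omega_3$, Lemma 2(a) yields

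$$
D\le\ln\frac2{\theta_0}+\frac{2\kappa\epsilon}{\theta_0N}\sum_{j\le T}|\mathcal C_j|\tau_j .
$$

The last sum has bounded moments of every order, by (A3), the geometric tail of $T$ and Minkowski's inequality. Use Hölder's inequality on $\Omega_3\setminus\Omega_2$, and the crude bound with Cauchy–Schwarz on $\Omega_3^c$.

Each block has more than $n$ epochs. Together with (5), (8) and (9), we obtain

$$
\gamma_m\le\gamma_*+4\eta+\frac{C_0}n+o(1)+C\Big(1+\frac\kappa N\Big)\mathbb P(\Omega_2^c)^{1-\eta}+C\kappa e^{-cN}. \tag{11}
$$

**Step 7: proof of (iii) and (iv).** For (iii), fix $b_1\in(b,\beta)$. For small $\eta$, the matrix $[P_{\sigma\sigma'}q'_{\sigma'}(\chi'_{\sigma'})^{-b_1}]$ has spectral radius $\varrho'<1$.

Given the modes, epochs are independently non-free with probabilities at most $q'_\sigma$. The first $n$ factors change $Y$ by a bounded factor. Hence

$$
\mathbb EY^{-b_1}\le C\sum_{n\le i\le j}\mathbb E\Big[\prod_{i<l\le j}(\chi'_{\sigma_l})^{-b_1};\,T>j\Big]
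\le C\sum_{n\le i\le j}(\max_\sigma q'_\sigma)^{i-n}(\varrho')^{j-i}\le C.
$$

Take $a=m^\eta$. Since $a_0\ge m^{1-4\eta}$, Markov's inequality and (10) give $\mathbb P(\Omega_2^c)\le Cm^{-b_1(1-5\eta)}$. The coefficient of $\kappa$ in (11) is then at most

$$
Cm^{-1+3\eta-b_1(1-5\eta)(1-\eta)}.
$$

Choosing $\eta$ small, then $n$ large, then $m$ large proves (iii).

For (iv), take $\eta$ so small that every simple cycle has $\prod\chi'_\sigma\ge1$. Every path splits into simple cycles and a path of bounded length, so $Y\ge y_*$ for a constant $y_*>0$. With $a=y_*a_0$, (10) gives $\mathbb P(\Omega_2^c)\le Ce^{-cN}$. The last two terms of (11) are then $o(1)$ for $\kappa\le m^2$, and at most $\kappa e^{-cm}$ for $\kappa\ge m^2$. $\square$

Theorem 3 and (3) determine the thresholds.

**Corollary 2.** Assume (A1)–(A3). Then

$$
\lim_{m\to\infty}\frac{\ln\kappa_m^\pm}{\ln m}=\begin{cases}1,&\alpha<\gamma_*,\\1+\beta,&\alpha>\gamma_*,\end{cases}
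$$

where $\beta=\infty$ is allowed. If $\alpha>\gamma_*$ and every cycle of $P$ has $\prod\chi_\sigma>1$, then $\kappa_m^-\ge e^{cm}$ for large $m$.

**Corollary 3.** For $G(m,d/m)$ with fixed $d>0$, redrawn at rate $\nu$, and $\mathcal C=\{1\}$, both thresholds obey (1).

*Proof.* Conditions (A1), (A2) and the hypothesis of (4) follow from the facts in Section 2. For $d\le1$, apply Theorem 2(iii).

Let $d>1$. In probability, $|K|/m\to\theta$ and $m^{-1}\sum_{K'\ne K}|K'|^2\to(1-\theta)/(1-d(1-\theta))$ [18]. The diameter of $K$ is $O(\ln m)$ with probability tending to one [19]. So (A3) holds with $q=\theta$, and $\gamma_*=\nu\theta\ln\frac1{1-\theta}=\nu d\theta^2$.

Both $1-\theta$ and $d(1-\theta)$ decrease strictly from one to zero on $(1,\infty)$. Hence $\chi$ decreases strictly from infinity to zero. Finally, $\chi=1$ means $1-\theta=1/(1+d)$, which is the equation for $d_*$. Apply Corollary 2 and (4). $\square$

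**Remark 2.** The boundary $d_*$ persists when controllers are placed adaptively, once per epoch.

If $d>d_*$, put one controller at a uniformly chosen node of the current largest component. Step 2 applies with $q'$ arbitrarily close to one, so $\kappa_m^\pm=m^{1+o(1)}$ at every switching rate.

If $d<d_*$, allow up to $\eta N/k_0$ further controllers, with the constants from the proof of Theorem 2(ii). This number is linear in $m$. They may be chosen from the past and the current graph. They spoil at most $\eta N$ nodes of $A^+$, so that proof is unchanged. Exponential strength thus remains necessary for $\alpha>C_*\nu$.

As an application, consider spatial pinning of jumping agents. At each switch, $m$ agents move to independent uniform positions on a square torus of area $m/\rho$. Agents within distance one are linked, and agents in a region $\Lambda_c$ are controlled.

For the planar Poisson process of density $\rho$, let $\bar p(k)$ be the probability that a point added at the origin lies in a cluster of size $k$. Put $\bar\theta=1-\sum\bar p(k)$ and $\bar\chi=\sum k\bar p(k)$. Let $\rho_c$ be the percolation threshold.

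**Corollary 4.** For jumping agents and large $m$:

(i) Let $\rho<\rho_c$, and let $\Lambda_c$ be a square covering a fraction $a\in(0,1)$ of the torus. If $a>1-1/\bar\chi$, then $\kappa_m^+$ is bounded for every $\alpha$ and $\nu$. If $a<1-1/\bar\chi$, then $\kappa_m^-\ge e^{cm}$ whenever $\alpha>C_*\nu$.

(ii) Let $\Lambda_c$ be a fixed disk. If $\rho<\rho_c$, then $\kappa_m^-\ge e^{cm}$ for every $\alpha$ and $\nu$. If $\rho>\rho_c$, then Corollary 2 holds with $\theta=\bar\theta$, $\chi=\bar\chi$, and $q$ the probability that the infinite cluster has a point in $\Lambda_c$.

*Proof.* We use three facts from [20, Chapter 10] and [21].

- For $\rho<\rho_c$, cluster sizes have exponential tails.
- For $\rho>\rho_c$, we have $\bar p(k)\le Ce^{-c\sqrt k}$.
- For $\rho>\rho_c$, except with probability $Ce^{-c\ell}$, a square of side $\ell$ has a crossing component and no other component of diameter above $\ell/10$.

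Conditioning the Poisson process on having $m$ points multiplies failure probabilities by at most $C\sqrt m$.

For $k\le m^{1/3}$, a given agent lies in a component of size $k$ with probability

$$
\binom{m-1}{k-1}\Big(\frac\rho m\Big)^{k-1}\int\Big(1-\frac{\rho\,v(x)}m\Big)^{m-k}dx\le2\bar p(k). \tag{12}
$$

Here the integral is over connected configurations $(0,x_2,\dots,x_k)$, and $v(x)\le\pi k$ is the area covered by their unit disks. For fixed $k$ the left side tends to $\bar p(k)$.

Moving one agent affects a bounded number of components, because a unit disk contains boundedly many points at mutual distances above one. The bounded differences inequality gives (A2), with $p(k)=(1-a)\bar p(k)$ in (i) and $p(k)=\bar p(k)$ in (ii).

For $\rho<\rho_c$, (12) and the exponential tail give uniform integrability. Theorem 2 then proves all the subcritical claims.

Let $\rho>\rho_c$. Tile the torus by squares of side $\ell\asymp m^\eta$, with $\eta<1/6$. With probability tending to one, every tile and every $3\times3$ block of tiles has the crossing property above and holds at most $C\ell^2$ agents. All crossing components then belong to one component $K$, and every other component lies within a block. By (12) and $\bar\chi<\infty$, the first two limits in (A3) follow.

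Choose a representative in the crossing component of each tile. Neighbouring representatives are joined inside a block, and so is each node of $K$ to the representative of its tile. These paths have length at most $C\ell^2$, and each link is used by boundedly many paths between representatives. Resistances in the two-dimensional grid of tiles are $O(\ln m)$. Thomson's principle gives $R(K)\le C\ell^2\ln m$, and $\eta$ is arbitrary.

Finally, (12) shows that components of size between $k$ and $m^{1/3}$ meet $\Lambda_c$ with probability at most $C\sum_{j\ge k}\bar p(j)$. Local convergence to the Poisson process therefore gives $\mathbb P(K\text{ is pinned})\to q$. We have $q>0$ because $\bar\theta>0$, and $q<1$ because $\Lambda_c$ may be empty. The number of controllers is binomial with bounded mean. Thus (A3) holds. $\square$

## 5. Numerical examples

The values in this section are evaluations of the formulas above.

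### 5.1. Redrawn links with one controller

The table gives the constants in Corollary 3. The last column omits factors $m^{o(1)}$.

| $d$ | $\theta$ | $\chi$ | $\gamma_*/\nu$ | Threshold for $\alpha>\gamma_*$ |
|---|---|---|---|---|
| 1.2 | 0.314 | 3.890 | 0.118 | $e^{\Theta(m)}$ |
| 1.5 | 0.583 | 1.115 | 0.510 | $e^{\Theta(m)}$ |
| 1.6 | 0.642 | 0.838 | 0.659 | $m^{3.51}$ |
| 2 | 0.797 | 0.342 | 1.270 | $m^{1.21}$ |
| 3 | 0.940 | 0.072 | 2.654 | $m^{1.02}$ |

The order of the modes also matters. Take two modes with $d=1.2$ and $d=2$, and let $\alpha>\gamma_*\approx0.694\,\nu$. If each mode is chosen by a fair coin, then $\varrho(\beta)=1$ gives $\beta\approx0.81$, and the threshold is polynomial. If the modes alternate, their cycle has $\prod\chi\approx1.33$, and the threshold is exponential. The two systems have the same average coupling and the same rate of redrawing.

### 5.2. The size of the control region

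The mobile example in [6] has ten agents in a square of side 100, interaction radius 10, and one quarter of the area controlled. In our units, $\rho=0.1$ and $a=1/4$. This density is subcritical, since $\pi\rho<1$.

Two unit disks at distance above one overlap in an area less than $1.23$. Counting neighbours and second neighbours gives

$$
\bar\chi\ge1+\pi\rho+\frac{3\sqrt3\,\pi}4\rho^2e^{-1.23\rho}>1.35 .
$$

Hence $1-1/\bar\chi>0.259>a$. By Corollary 4, a large swarm of jumping agents with these proportions needs exponential strength when $\alpha/\nu$ is large. Once the controlled fraction exceeds $1-1/\bar\chi$, a strength independent of $m$ suffices.

## 6. Conclusion

For undirected networks with full-state coupling and a fixed switching rate, the strength needed to pin all QUAD$(\alpha)$ nodes can be far larger than the average network suggests. We proved this for fragmented networks with memory. For redrawn networks satisfying (A1)–(A3), the pinning rate stays near an explicit level $\gamma_*$ over a wide range of strengths. The reproduction numbers $\chi_\sigma$ govern whether passing that level has polynomial or exponential cost.

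Several cases are not settled. We do not treat $\alpha=\gamma_*$. At $d=d_*$ with $\alpha>\gamma_*$, we show only that the threshold is superpolynomial and at most exponential. The exact laws require redrawing at each switch, and their analogues for persistent links above the percolation threshold remain open. Directed and partial-state couplings are not covered.
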